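\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\vol}{\mathsf{vol}}

\title{A Volume Proof of Robustness for Non-Lipschitz Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small change to the input of a deep network can move its features a long way. Balcan, Blum, Sharma and Zhang model this by an adversary that moves without limit inside a random subspace of the feature space. They show that this adversary beats every classifier that cannot abstain, but rarely beats a nearest-neighbor rule that abstains far from well-separated training data. We give a simpler proof of their theorem, at full strength. The probability that the adversary gets close to a given training point is the relative volume of a sector of the unit ball, and we bound it by the relative volume of an ellipsoid, which is the product of its semi-axes. The proof uses no concentration inequality, Gaussian vector, Beta distribution or surface integral. We also give short proofs of their refined error bound and of their regret bound for learning the abstention threshold.
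\end{abstract}

\section{Introduction}

Deep networks are easily fooled by small perturbations of their inputs \citep{szegedy}, in part because the map from inputs to features can stretch distances enormously. To isolate this effect, \citet{bbsz} introduced an adversary that may move a feature vector in $\R^n$ as far as it likes, but only along a random $d$-dimensional subspace. Their central result is a dichotomy. A classifier that must label every point is vulnerable on at least one class. A nearest-neighbor rule that answers only within distance $\tau$ of its $m$ training points has robust error at most
\begin{equation}\label{eq:original}
m\left(\frac{C\tau}{r\sqrt{1-d/n}}\right)^{n-d}+m\,c_0^{\,n-d}
\quad\text{in general, and}\quad
m\left(\frac{\tau}{r}\right)^{n-1}\quad\text{when } d=1.
\end{equation}
Here $r$ is the distance from the test point to the training points of other classes, $\tau=o(r\sqrt{1-d/n})$, and $C>0$ and $0<c_0<1$ are absolute constants.

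The difficulty lies in \eqref{eq:original}, which requires bounding the chance that a random subspace passes near a given point. The existing proofs that we know do this through exponential moments of Gaussians or through an exact density on the sphere. In this work, we observe that it is enough to average two inequalities. A point of the unit ball within distance $\varepsilon$ of a subspace has a normal component $\bu$ with $\|\bu\|^2/\varepsilon^2\le1$ and a parallel component $\bv$ with $\|\bv\|^2\le 1$. Averaging these, with weights proportional to the two dimensions, places the point in an ellipsoid whose volume is already the desired bound.

\subsection{Our Contributions}

Our contribution is in the proofs, all of which are self-contained. ``Their'' theorem numbers refer to the arXiv version of \citet{bbsz}.

\begin{itemize}
\item We prove both bounds in \eqref{eq:original}, their Theorem 4.1, by comparing a sector with an ellipsoid (Theorem \ref{thm:positive}). The proof gives $C=\sqrt e$, with no additive term and no restriction on $\tau$. The same sector yields the refinement in their Theorem 4.3 (Theorem \ref{thm:refined}).

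\item To complete the dichotomy, we shorten their argument for the negative result, their Theorem 3.1, and remove its slack parameter (Theorem \ref{thm:negative}).

\item We deduce their main result on threshold learning, their Theorem 5.2, together with its variant Theorem 5.3, from Theorem \ref{thm:positive} and monotonicity (Theorem \ref{thm:regret}). This avoids the Lipschitz estimate, the VC-dimension argument and the dispersion theorem used in the original.
\end{itemize}

\subsection{Related Work}

\noindent\textit{The original proofs.}
\citet{bbsz} treat $d=1$ by asserting a comparison of surface areas. For larger $d$ they expose the subspace one direction at a time, apply the random projection theorem and the one-dimensional bound at every step, and sum the failure probabilities. Their refinement has a separate proof, by a Jacobian computation in two systems of spherical coordinates.

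\medskip
\noindent\textit{Random projections.}
The estimate for one training point behind our general bound, inequality \eqref{eq:sector} below, is known. It follows, with the same constant, from Lemma 2.2(a) of \citet{dg}. That lemma and a union bound are the shortest earlier route we know to the first half of \eqref{eq:original}, but the lemma contains the whole difficulty. It is proved by representing a random direction as a normalized Gaussian vector, applying Markov's inequality to an exponential, evaluating chi-square moment generating functions, and optimizing a parameter. Our proof replaces these four steps by one inclusion of sets, in which the averaging weights play the part of the parameter. The other usual route identifies the squared length of the projection as a Beta variable and estimates its density and normalizing constant; see \citet{fm} and, for a recent instance, \citet[Lemma 13]{liu}.

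\medskip
\noindent\textit{Volume bounds for spherical caps.}
The closest antecedent of our method is the bound on a spherical cap obtained by enclosing the cone over it in a ball; see \citet[Lemma 2.2]{ball} and \citet{tkocz}. We borrow this idea of passing from the sphere to a solid cone. Using an ellipsoid as the comparison body lets it handle thin neighborhoods of subspaces of any dimension. We do not know an earlier source for this variant.

\medskip
\noindent\textit{Data-driven algorithm design.}
The original regret analysis uses the dispersion framework of \citet{bdv}. We use the older argument of \citet{gr} and \citet{ck} for piecewise constant losses, which separates random breakpoints by a union bound over pairs and then applies exponential weights. What we add is that the robust error, although not piecewise constant, does no harm to this argument because it is monotone.

\section{Preliminaries and Threat Model}

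\noindent\textit{Notation.}
A fixed embedding $F$ maps inputs to $\R^n$, and $(\x_1,y_1),\dots,(\x_m,y_m)$ are fixed training examples with labels in $\cY$. The adversary has dimension $1\le d<n$, and we put $k=n-d$. (In \citet{bbsz}, $n$ and $d$ are called $n_2$ and $n_3$.) Norms are Euclidean, $\bbB(\z,R)$ is the closed ball of radius $R$ about $\z$, and $\omega_j$ is the volume of the unit ball in $\R^j$. By scaling the coordinates, the volume of an ellipsoid in $\R^n$ is $\omega_n$ times the product of its semi-axes.

\medskip
\noindent\textit{The adversary.}
Let $(\x,y)$ be a test example and $S$ a uniformly random $d$-dimensional linear subspace of $\R^n$. After seeing $S$, the adversary may replace $F(\x)$ by any point of $F(\x)+S$. The \emph{robust error} of a classifier $f$ on the feature space is
\[
\cE_\adv^{\x}(f)=\Pr_S\big[\,f\text{ outputs a label other than $y$ at some point of }F(\x)+S\,\big].
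\]
Abstaining does not count as outputting a label.

\medskip
\noindent\textit{The classifier.}
On input $\z\in\R^n$, the rule $f_\tau$ finds a nearest training point $F(\x_i)$, breaking ties in a fixed way. It outputs $y_i$ if $\|\z-F(\x_i)\|<\tau$ and abstains otherwise. This is $\textsc{RobustClassifier}(\tau,0)$ of \citet{bbsz}.

\section{Negative Results without Abstention}

We start with the easier half of the dichotomy. The idea of comparing volumes inside a very large ball is taken from the original proof.

\begin{theorem}\label{thm:negative}
Let $f:\R^n\to\cY$ be a Borel classifier that never abstains. Every label $y$, with at most one exception, has the following property. For every $\z\in\R^n$, with probability at least $1/2$ over a uniformly random unit vector $\bv$, there is $\Delta>0$ with $f(\z+\Delta\bv)\ne y$.
\end{theorem}

\begin{proof}
Let $s(\z,y)$ be the fraction of directions in which the open ray from $\z$ is labeled $y$ throughout.\footnote{This set of directions is measurable, since its complement is a projection of a Borel set.} Take points $\z,\z'$ and labels $y\ne y'$. Cut off at length $R$, the rays counted by $s(\z,y)$ and by $s(\z',y')$ fill disjoint subsets of $\bbB(\z,R+\|\z-\z'\|)$. Hence
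\[
\big(s(\z,y)+s(\z',y')\big)R^n\le\big(R+\|\z-\z'\|\big)^n .
\]
Letting $R\to\infty$ gives $s(\z,y)+s(\z',y')\le1$. So at most one label $y$ has $s(\z,y)>1/2$ for some $\z$.
\end{proof}

\noindent With two or more classes, taking $\z=F(\x)$ gives a class in which every example is attacked successfully with probability at least $1/2$. The original statement asks only for a $1-\delta$ fraction of the examples and probability $1/2-\delta$.

\section{Positive Results with Abstention}

We now prove the main theorem. Since $k/n=1-d/n$, it contains both bounds in \eqref{eq:original}.

\begin{theorem}\label{thm:positive}
Let $(\x,y)$ be a test example with $\|F(\x_i)-F(\x)\|\ge r>0$ whenever $y_i\ne y$. For every $\tau>0$,
\[
\cE_\adv^{\x}(f_\tau)\le m\left(\frac{\tau}{r}\sqrt{\frac{en}{k}}\right)^{k}.
\]
If $d=1$, then $\cE_\adv^{\x}(f_\tau)\le m(\tau/r)^{n-1}$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\tau/r$. We may assume that $\varepsilon<1$, as otherwise both bounds are trivial, and that $F(\x)$ is the origin. The adversary wins only if $S$ passes within $\tau$ of some $F(\x_i)$ with $y_i\ne y$. The unit vector $\z=F(\x_i)/\|F(\x_i)\|$ then satisfies $\dist(\z,S)\le\varepsilon$.

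For a given $i$, rotation invariance shows that the probability of this last event is unchanged if we fix $S$ and let $\z$ be the direction of a uniformly random point of the unit ball. Write that point as $(\bu,\bv)$, with $\bu\in S^\perp\cong\R^k$ and $\bv\in S\cong\R^d$. The event says that it lies in the sector
\[
K=\Big\{(\bu,\bv):\ \frac{\|\bu\|^2}{\varepsilon^2}\le\|\bu\|^2+\|\bv\|^2\le1\Big\}.
\]
By a union bound, $\cE_\adv^{\x}(f_\tau)\le m\,\vol(K)/\omega_n$.

On $K$, both $\|\bu\|^2/\varepsilon^2$ and $\|\bv\|^2$ are at most $1$. So $K$ lies in the ellipsoid
\[
\frac kn\cdot\frac{\|\bu\|^2}{\varepsilon^2}+\frac dn\cdot\|\bv\|^2\le1 .
\]
Multiplying its semi-axes, and using $n/d=1+k/d\le e^{k/d}$, we get the first bound:
\begin{equation}\label{eq:sector}
\frac{\vol(K)}{\omega_n}\le\left(\varepsilon\sqrt{\frac nk}\right)^{k}\left(\sqrt{\frac nd}\right)^{d}\le\left(\varepsilon\sqrt{\frac{en}{k}}\right)^{k}.
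\end{equation}

For the second bound, fix $\bu$ with $\|\bu\|\le\varepsilon$. The slice of $K$ over $\bu$ is
\begin{equation}\label{eq:slice}
\alpha\le\|\bv\|\le\beta,\qquad\text{where }\ \alpha=\sqrt{\|\bu\|^2/\varepsilon^2-\|\bu\|^2},\quad \beta=\sqrt{1-\|\bu\|^2}.
\end{equation}
When $d=1$, its length is $2(\beta-\alpha)\le2\sqrt{\beta^2-\alpha^2}=2\sqrt{1-\|\bu\|^2/\varepsilon^2}$. The right side is the length of the slice over $\bu$ of the ellipsoid $\|\bu\|^2/\varepsilon^2+\|\bv\|^2\le1$. Hence $\vol(K)$ is at most the volume of this ellipsoid, which is $\varepsilon^{n-1}\omega_n$.
\end{proof}

\noindent The proof accounts for each factor in \eqref{eq:original}. The sector is thin in the $n-d$ directions that the adversary cannot use, and each of them contributes a semi-axis $\tau/(r\sqrt{1-d/n})$. The remaining $d$ semi-axes together contribute at most $e^{(n-d)/2}$.

\subsection{The Refined Upper Bound}

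The slices \eqref{eq:slice} also give the refinement in their Theorem 4.3, which involves the Beta function $B(p,q)=\Gamma(p)\Gamma(q)/\Gamma(p+q)$. It is not needed elsewhere in this paper.

\begin{theorem}\label{thm:refined}
In the setting of Theorem \ref{thm:positive}, if $\varepsilon=\tau/r<1$, then
\[
\cE_\adv^{\x}(f_\tau)\le\frac{2}{\sqrt{1-\varepsilon^2}}\cdot\frac{m\,\varepsilon^k}{k\,B(d/2,k/2)} .
\]
\end{theorem}

\begin{proof}
Put $s=\|\bu\|/\varepsilon$. The slice \eqref{eq:slice} has volume $\omega_d(\beta^d-\alpha^d)$, and
\[
\beta^d-\alpha^d=\frac d2\int_{s^2}^1(t-\varepsilon^2s^2)^{d/2-1}\,\mathrm{d}t\le\frac{1-s^d}{\sqrt{1-\varepsilon^2}},
\]
because $(1-\varepsilon^2)t\le t-\varepsilon^2s^2\le t$ in the range of integration and $d/2-1\ge-1/2$. The mean of $1-s^d$ over the ball $\|\bu\|\le\varepsilon$ is $1-k/n=d/n$. Therefore
\[
\frac{\vol(K)}{\omega_n}\le\frac{\varepsilon^k}{\sqrt{1-\varepsilon^2}}\cdot\frac{d\,\omega_k\omega_d}{n\,\omega_n}.
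\]
Since $\omega_j=\pi^{j/2}/\Gamma(j/2+1)$, the last fraction equals $2/(kB(d/2,k/2))$.
\end{proof}

\section{Learning the Threshold from Data}

Lowering $\tau$ reduces the robust error but causes more abstention on clean data. \citet{bbsz} balance the two in the following online game. In rounds $t=1,\dots,T$, independent batches of $b$ labeled test examples arrive. The feature vector of each example has density at most $\kappa$, and is at distance at least $r$ from all training points with a different label. Let $\cE_t(\tau)$ be the average of $\cE_\adv^{\x}(f_\tau)$ over batch $t$, and let $\cD_t(\tau)$ be the fraction of the unperturbed batch on which $f_\tau$ abstains. For a constant $c>0$, the loss is
\[
l_t(\tau)=\cE_t(\tau)+c\,\cD_t(\tau).
\]
The learner picks $\tau_t\in[0,\tau_{\max}]$ and then sees the function $l_t$. Writing $g_t=l_t/(1+c)\in[0,1]$, the \emph{exponential forecaster} with step size $\lambda$ draws $\tau_t$ with density proportional to $\exp(-\lambda\sum_{j<t}g_j(\tau))$.

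\begin{theorem}\label{thm:regret}
Let $0<\tau_{\max}\le r$ and $0<\delta<1$, and put
\[
N=\frac{2mT\sqrt n+4^n\kappa mb^2T^2\tau_{\max}^n}{\delta},\qquad
\lambda=\min\Big\{1,\sqrt{2\ln N/T}\Big\}.
\]
With probability at least $1-\delta$ over the losses, the exponential forecaster satisfies
\[
\sum_{t=1}^T\bbE\, l_t(\tau_t)-\inf_{\tau\in[0,\tau_{\max}]}\sum_{t=1}^Tl_t(\tau)\le(1+c)\big(1+\sqrt{2T\ln N}\big),
\]
where $\bbE$ is over the learner's draws. The same holds if each $\cE_t$ is replaced by its empirical estimate from uniformly random subspaces drawn independently of the batches.
\end{theorem}

\begin{proof}
Put $w=\tau_{\max}/N$. Call the distance from a test point to its nearest training point a \emph{breakpoint} if it lies in $[0,\tau_{\max}]$. The function $\cD_t$ changes only at breakpoints of batch $t$. We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
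\text{breakpoints of different batches are more than $w$ apart,}\quad\text{and}\quad\sum_t\cE_t(w)\le1 .
\end{equation}
A test point has a breakpoint within $w$ of a given number only if it lies in one of $m$ spherical shells, each of volume at most $2w\,n\omega_n\tau_{\max}^{n-1}$. Also $n\omega_n\le n2^n\le4^n$. A union bound over at most $b^2T^2/2$ independent pairs shows that the first condition fails with probability at most $4^n\kappa mb^2T^2\tau_{\max}^n/N$. Next, put $q=2\sqrt n/N$. By Theorem \ref{thm:positive}, the mean of $\cE_t(w)$, or of its estimate, is at most $\min\{1,mq^k\}\le mq$. By Markov's inequality the second condition fails with probability at most $2mT\sqrt n/N$. These two bounds sum to $\delta$.

Assume \eqref{eq:good} and take any $\tau^*\in[0,\tau_{\max}]$. Let $I=[\tau^*-w,\tau^*]$ if $\tau^*\ge w$, and $I=[0,w]$ otherwise. All but at most one of the $\cD_t$ are constant on $I$. Each $\cE_t$ is non-decreasing, since raising the threshold never changes a label already output. So $\cE_t(\tau)\le\cE_t(\tau^*)+\cE_t(w)$ on $I$. Summing over $t$ and dividing by $1+c$,
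\begin{equation}\label{eq:window}
\sum_tg_t(\tau)\le\sum_tg_t(\tau^*)+1\qquad\text{for all }\tau\in I.
\end{equation}

The rest is the standard analysis of exponential weights. Let $W_t$ be the average of $\exp(-\lambda\sum_{j<t}g_j)$ over $[0,\tau_{\max}]$, so that $W_1=1$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
W_{t+1}/W_t=\bbE\,e^{-\lambda g_t(\tau_t)}\le\exp\big(-\lambda\,\bbE\, g_t(\tau_t)+\lambda^2/2\big).
\]
As $I$ is a $1/N$ fraction of $[0,\tau_{\max}]$, \eqref{eq:window} gives $W_{T+1}\ge N^{-1}\exp(-\lambda\sum_tg_t(\tau^*)-\lambda)$. Comparing the two bounds on $W_{T+1}$,
\[
\sum_t\bbE\, g_t(\tau_t)-\sum_tg_t(\tau^*)\le1+\frac{\ln N}{\lambda}+\frac{\lambda T}{2}.
\]
If $2\ln N\le T$, the right side equals $1+\sqrt{2T\ln N}$. Otherwise the left side is at most $T<\sqrt{2T\ln N}$.
\end{proof}

\noindent The original bound, stated for $\tau_{\max}=o(r)$ and $r>1$, is $O(\sqrt{nT\log Q})$ with $Q=\kappa mb\tau_{\max}T/\delta$. It has to be read for large $T$, since $\log Q$ can otherwise be negative. Once $T\ge\max\{4,\kappa^{-2},(\kappa\tau_{\max})^{-2}\}$, we have $Q\ge(mb\sqrt T/\delta)\max\{1,\tau_{\max}\}\ge2$. Hence $N\le2\sqrt n\,Q^2+4^nQ^{n+2}$ and $\ln N=O(n\log Q)$, which recovers that bound. For the estimated loss, our bound does not depend on the number of sampled subspaces.

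\section{Discussion and Conclusion}

Both halves of the dichotomy of \citet{bbsz} come down to comparing volumes. Without abstention, the safe cones of two classes are disjoint, so they cannot both take up more than half of the space. With abstention, the directions that bring the adversary near a given training point form a sector no larger than a thin ellipsoid. That bound is also the only quantitative fact about the adversary needed to learn the threshold. We have not revisited their bounds on the abstention rate, which rest on separate covering arguments.

\begin{thebibliography}{99}

\bibitem[Balcan et~al.(2023)]{bbsz}
M.-F. Balcan, A. Blum, D. Sharma, and H. Zhang.
An analysis of robustness of non-Lipschitz networks.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2010.06154.

\bibitem[Balcan et~al.(2018)]{bdv}
M.-F. Balcan, T. Dick, and E. Vitercik.
Dispersion for data-driven algorithm design, online learning, and private optimization.
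In \emph{FOCS}, 2018. arXiv:1711.03091.

\bibitem[Ball(1997)]{ball}
K. Ball.
An elementary introduction to modern convex geometry.
In \emph{Flavors of Geometry}, MSRI Publications 31, pages 1--58, 1997.

\bibitem[Cohen-Addad and Kanade(2017)]{ck}
V. Cohen-Addad and V. Kanade.
Online optimization of smoothed piecewise constant functions.
In \emph{AISTATS}, 2017. arXiv:1604.01999.

\bibitem[Dasgupta and Gupta(2003)]{dg}
S. Dasgupta and A. Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Structures \& Algorithms}, 22(1):60--65, 2003.

\bibitem[Frankl and Maehara(1990)]{fm}
P. Frankl and H. Maehara.
Some geometric applications of the beta distribution.
\emph{Annals of the Institute of Statistical Mathematics}, 42:463--474, 1990.

\bibitem[Gupta and Roughgarden(2017)]{gr}
R. Gupta and T. Roughgarden.
A PAC approach to application-specific algorithm selection.
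\emph{SIAM Journal on Computing}, 46(3):992--1017, 2017.

\bibitem[Liu(2026)]{liu}
J. Liu.
Smoothed score queries and the complexity of sampling.
arXiv:2605.27769, 2026.

\bibitem[Szegedy et~al.(2014)]{szegedy}
C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus.
Intriguing properties of neural networks.
In \emph{ICLR}, 2014.

\bibitem[Tkocz(2012)]{tkocz}
T. Tkocz.
An upper bound for spherical caps.
\emph{American Mathematical Monthly}, 119(7):606--607, 2012.

\end{thebibliography}

\end{document}
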